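# An Exponential Lower Bound for Bethe-ADMM with a Small Proximal Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how small the proximal weight can be in Bethe-ADMM, the tree decomposition based MAP inference algorithm of Fu, Wang and Banerjee. For trees with $n$ nodes, their convergence theorem requires the proximal weight $\alpha$ and the penalty $\beta$ to satisfy $\alpha\ge\beta(2n-1)^2$, while their reported experimental settings have $\alpha=\beta$. We observe that a ratio $\alpha/\beta$ linear in $n$ suffices. Our main result shows that, up to polylogarithmic factors, a linear ratio is necessary for any polynomial guarantee that is independent of the potentials. For $\alpha=\beta$, we construct models with $n$ nodes, two trees and a tight LP relaxation on which the iterates and their averages keep a constant objective gap for $2^{n^{\Omega(1)}}$ iterations. With the same parameters, edge decomposition closes this gap in polynomially many iterations. The construction uses hard constraints, written as exponentially large potentials of polynomial bit length, and assumes the standard uniform initialization and exact arithmetic.

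## 1 Introduction

The linear programming (LP) relaxation of *maximum a posteriori* (MAP) inference is often solved by splitting the graph into trees and forcing the trees to agree. Bethe-ADMM [6] does this with an inexact alternating direction method of multipliers (ADMM). Its proximal term is the Bregman divergence of the Bethe entropy, so each tree is updated by one run of the sum-product algorithm. This makes large trees affordable, and large trees need fewer consensus constraints.

The algorithm has a penalty $\beta$ and a proximal weight $\alpha$. Theorem 1 of [6] bounds the objective gap of the averaged iterates by $O(1/T)$, with a constant independent of the potentials, provided that $\alpha\ge\beta(2n-1)^2$ for trees with $n$ nodes. The bound is proportional to $\alpha$, so it deteriorates quickly as the trees grow. Yet the experiments in [6] succeed with $\alpha=\beta$ on trees with more than 16,000 nodes. This suggests that the condition on $\alpha$ might be unnecessary. A small $\alpha$ can make the iterates oscillate, but they stay in a compact set, and one may hope that averaging removes the oscillation.

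We show that this hope fails for exponentially long. For every large $N$ and every integer $R\ge1$, we build a model with $R\cdot\mathrm{poly}(N)$ nodes and $\mathrm{poly}(N)$ labels, covered by two trees. Apart from hard constraints, it has one nonzero potential, a unit cost at one node. If $\alpha\le R\beta$ and $1/R\le\beta\le2^N$, then the first tree behaves as a binary counter: at iteration $t<2^N$, almost all of its mass is on labelings that encode the integer $t$. The optimum encodes $0$, and every integer from $2$ on pays the unit cost. No weighting of the iterates puts noticeable mass on the optimum.

Together with a short upper bound, the construction has three consequences for the class of models that allows hard constraints. First, the least ratio $\alpha/\beta$ that gives a polynomial guarantee independent of the potentials is $n$, up to polylogarithmic factors. Second, below this ratio the worst-case gap after $T$ iterations is of order $\beta n$, up to factors polylogarithmic in $T$ and the usual $O(1/T)$ term. Third, for $\alpha=\beta$, tree decomposition can be exponentially slower than edge decomposition of the same model.

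Section 2 recalls the algorithm and related results. Section 3 proves the upper bound and then builds and analyzes the hard instance. Section 4 derives the consequences, and Section 5 concludes.

## 2 Background and Related Work

We first fix notation and then discuss the closest earlier results.

### 2.1 Problem Definition

Consider a pairwise Markov random field (MRF) on $G=(V,E)$ with $k$ labels and potentials $\boldsymbol f$. We call $-\boldsymbol f$ the costs. The LP relaxation minimizes $-\langle\boldsymbol\mu,\boldsymbol f\rangle$ over the local polytope $L(G)$. Let $F^*$ be its value.

Cover $G$ by trees $\tau$ with $n_\tau$ nodes. Let $\sigma_\tau\le2n_\tau-1$ be the number of nodes and edges of $\tau$ that also belong to another tree. Splitting each cost equally among the trees that contain it gives vectors $\boldsymbol\theta_\tau$ and the objective $F(\boldsymbol m)=\sum_\tau\langle\boldsymbol m_\tau,\boldsymbol\theta_\tau\rangle$.

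Each $\boldsymbol m_\tau\in L(\tau)$ is the vector of marginals of a tree-structured distribution. The Bethe divergence $d_\phi$ is the KL divergence between these distributions [6, 11]. Bethe-ADMM starts from uniform $\boldsymbol m^0_\tau,\boldsymbol\mu^0$ and $\boldsymbol\lambda^0_\tau=0$, and repeats

$$\boldsymbol m_\tau^{t+1}=\operatorname*{argmin}_{\boldsymbol m_\tau\in L(\tau)}\ \langle\boldsymbol\theta_\tau+\boldsymbol\lambda^t_\tau+\beta(\boldsymbol m^t_\tau-\boldsymbol\mu^t_\tau),\boldsymbol m_\tau\rangle+\alpha\, d_\phi(\boldsymbol m_\tau\|\boldsymbol m_\tau^t),\tag{1}$$

$$\boldsymbol\lambda_\tau^{t+1}=\boldsymbol\lambda_\tau^t+\beta(\boldsymbol m_\tau^{t+1}-\boldsymbol\mu_\tau^{t+1}).\tag{2}$$

Here $\boldsymbol\mu^{t+1}$ averages the copies of each node and edge marginal in $\boldsymbol m^{t+1}$. We write $\bar{\boldsymbol m}^t,\bar{\boldsymbol\mu}^t$ for the averages of iterates $1,\dots,t$.

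For a sequence $r_1,r_2,\dots$, define

$$(\mathcal Sr)_t=-\sum_{u=1}^{t-1}(t-u+1)\,r_u .$$

Update (1) multiplies the current distribution by the exponential of $-1/\alpha$ times the linear term. Unrolling (1) and (2) therefore shows that the distribution on tree $\tau$ at iteration $t$ has log-potentials

$$-\frac t\alpha\,\boldsymbol\theta_\tau+\frac\beta\alpha\,\big(\mathcal S(\boldsymbol m_\tau-\boldsymbol\mu_\tau)\big)_t .\tag{3}$$

### 2.2 Step-Size Conditions and Lower Bounds

Bethe-ADMM is a special case of Bregman ADMM [12] and of the Bregman primal-dual method [3]. These analyses require the proximal term to dominate a quadratic. London, Huang and Getoor [9] study how the strong convexity of variational entropies depends on the graph. A small modulus of convexity invalidates the usual proof, but it does not show that the algorithm is slow. For Euclidean linearized ADMM, He, Ma and Yuan [7] show that the usual proximal weight can be reduced by a factor approaching $3/4$, and they give a divergent example below that. Their example does not concern marginal polytopes or Bethe divergences. We know of no earlier iteration lower bound for Bethe-ADMM.

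The closest lower bounds come from learning in games. Optimistic multiplicative weights can have a slow last iterate [2] and a slow best iterate [14], at step sizes where its averages still converge at rate $O(1/T)$. Follow-the-regularized-leader can take exponential time in potential games [1], which are nonconvex problems. The averages of fictitious play can be exponentially slow in zero-sum games under adversarial tie-breaking [4]. On the positive side, optimistic fictitious play has constant regret in $2\times2$ zero-sum games with a unique interior equilibrium, with no regularization at all [8]. Our bound concerns a linear program, involves no tie-breaking, and applies to averages.

Two ingredients have antecedents. Průša and Werner [10] encode linear equations and exponentially small numbers in the local polytope, and the gears of Section 3.4 are a dynamic version of that idea. Lemma 4 is a stability statement for the double-loop sigma-delta modulator. Invariant-region results of this kind are classical [5, 13], and we prove the version we need.

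## 3 Construction and Analysis

We begin with the upper bound. The rest of the section constructs the hard instance.

### 3.1 An Upper Bound

The following is a routine sharpening of the argument in [6].

**Theorem 1** *For all $\alpha,\beta>0$ and $t\ge1$,*

$$F(\bar{\boldsymbol m}^t)-F^*+\frac{\beta t}2\sum_\tau\|\bar{\boldsymbol m}^t_\tau-\bar{\boldsymbol\mu}^t_\tau\|_2^2\ \le\ \frac{\alpha\log k}{t}\sum_\tau n_\tau+\beta\sum_{\tau:\ \sigma_\tau>2\alpha/\beta}\sigma_\tau .\tag{4}$$

*Proof:* Stack the trees and let $\boldsymbol\mu^*$ be optimal. The residual $\boldsymbol q^u=(\boldsymbol m^u_\tau-\boldsymbol\mu^u_\tau)_\tau$ is the orthogonal projection of $\boldsymbol m^u$ onto the complement of the consensus subspace. This complement also contains $\boldsymbol\lambda^u$. Optimality in (1) and the three-point identity give

$$F(\boldsymbol m^{u+1})-F^*+\langle\boldsymbol\lambda^u+\beta\boldsymbol q^u,\boldsymbol q^{u+1}\rangle\le\alpha\big[d_\phi(\boldsymbol\mu^*\|\boldsymbol m^u)-d_\phi(\boldsymbol\mu^*\|\boldsymbol m^{u+1})-d_\phi(\boldsymbol m^{u+1}\|\boldsymbol m^u)\big].$$

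By (2), the inner product equals

$$\frac{\|\boldsymbol\lambda^{u+1}\|^2-\|\boldsymbol\lambda^u\|^2}{2\beta}+\frac\beta2\|\boldsymbol q^u\|^2-\frac\beta2\|\boldsymbol q^{u+1}-\boldsymbol q^u\|^2 .$$

Put $d_\tau=d_\phi(\boldsymbol m_\tau^{u+1}\|\boldsymbol m_\tau^u)$. The change $\delta$ in one node or edge marginal sums to zero. Hence $\|\delta\|_2^2\le\frac12\|\delta\|_1^2\le\min(d_\tau,2)$, by data processing and Pinsker's inequality. The residual depends only on shared marginals, so

$$\|\boldsymbol q^{u+1}-\boldsymbol q^u\|^2\le\sum_\tau\sigma_\tau\min(d_\tau,2).$$

Sum over $0\le u<t$, and use $\boldsymbol\lambda^t_\tau=\beta t(\bar{\boldsymbol m}_\tau^t-\bar{\boldsymbol\mu}_\tau^t)$ and $d_\phi(\boldsymbol\mu^*_\tau\|\boldsymbol m^0_\tau)\le n_\tau\log k$. ■

The last term of (4) vanishes when $\alpha\ge\beta\max_\tau n_\tau$. For edge decomposition, it vanishes already at $\alpha=\beta$.

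### 3.2 Reduction to Integer Outputs

From now on $N$ is sufficiently large, $T=2^N$, $R\ge1$ is an integer, and

$$1/R\le\beta\le T,\qquad0<\alpha\le R\beta,\qquad\gamma:=R\beta/\alpha\ge\max(1,1/\alpha).\tag{5}$$

All implied constants are absolute.

A *core* is a tree with hard constraints on its nodes and edges. A labeling is *valid* if it satisfies them. We use two cores with the following properties.

- One node of the first core has a cost in $\{0,1\}$. We write $c(\omega)$ for the resulting cost of a valid labeling $\omega$, with $c=0$ on the second core.
- Each core has a valid labeling of cost zero.
- A valid labeling $\omega$ of core $\tau$ has an *output* $\boldsymbol o_\tau(\omega)\in\{-K,\dots,K\}^I$. Each coordinate is determined by the label of one designated node.

Let $k\ge2K(2K+1)$ be even and at least the number of labels of any core node. We pad the label sets of private nodes to size $k$ with forbidden labels.

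We join the cores by $kKR$ *ports* for each output coordinate. A port has $2K$ leaves, indexed by $\mathbb Z_{2K}$ and shared by both trees. Half of the $k$ labels of a leaf have sign $+1$, and the others have sign $-1$. A port also has one private hub in each tree, adjacent to all its leaves and to the designated core node.

A hub has a label $(o,a)\in\{-K,\dots,K\}\times\mathbb Z_{2K}$. In the first tree, $o$ must equal the output coordinate. In the second tree, it must equal the negative of the output coordinate. Leaf $i$ must have sign $+1$ exactly when $(i-a)\bmod 2K<K+o$. Thus the signs in the port sum to $2o$.

Let $n$ be the total number of nodes. Every violated constraint costs

$$\Theta=\lceil2nT^3+RT(n\log k+4N)\rceil .$$

The leaves have no unary costs, so every nonzero cost belongs to exactly one tree.

**Lemma 1** *Assume (5). There are vectors $\boldsymbol r_t\in\mathbb R^I$ such that the following holds for $1\le t<T$, with $\boldsymbol z_t=(\mathcal S\boldsymbol r)_t$. The labeling of each tree is valid with probability at least $1-T^{-4}$. Conditioned on validity, the labeling of core $\tau$ has law*

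$$p^t_\tau(\omega)\propto\exp\big(\gamma\langle\boldsymbol o_\tau(\omega),\boldsymbol z_t\rangle-t\,c(\omega)/\alpha\big),\tag{6}$$

*and*

$$\|\boldsymbol r_t-\mathbb E_{p_1^t}\boldsymbol o_1-\mathbb E_{p_2^t}\boldsymbol o_2\|_\infty\le4KT^{-4}.\tag{7}$$

*Proof:* The second term of (3) is supported on the leaves. It changes the log-weight of a labeling by at most $\beta nT^2/\alpha$ in absolute value. Comparing with a valid labeling of cost zero, the invalid labelings have probability at most $k^n\exp(-(\Theta-2\beta nT^2)/\alpha)\le T^{-4}$.

Three operations preserve the model, the decomposition and the initialization: permuting labels of equal sign at a leaf, rotating a port together with the shifts $a$ of its hubs, and exchanging two ports of the same coordinate. They therefore preserve every iterate.

Fix a coordinate. By this symmetry, all its leaves have the same marginal $(1+b_\tau\operatorname{sign}(x))/k$ in tree $\tau$. Define this coordinate of $\boldsymbol r_t$ as $r=K(b_1-b_2)$. Since $Kb_\tau$ is half the expected sum of signs in a port, (7) follows.

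The residual of the first tree at a leaf is $\operatorname{sign}(x)\,r/(2kK)$. By (3), one port adds $(\beta/\alpha)\,o\,z/(kK)$ to the log-weight of a valid labeling, where $o$ and $z$ are the corresponding coordinates of $\boldsymbol o_1$ and $\boldsymbol z_t$. The $kKR$ ports together add $\gamma oz$. In the second tree both the residual and the hub value change sign, so the same formula holds with $\boldsymbol o_2$. Finally, each port has $2K(k/2)^{2K}$ valid completions for every value of $o$. This proves (6). ■

We call $\langle\boldsymbol o_\tau(\omega),\boldsymbol z_t\rangle$ the *score* of $\omega$. Our task is to choose outputs so that the integer $t$ has the highest score at iteration $t$.

### 3.3 A Self-Sustaining Schedule

We first solve a relaxed task, with real outputs and continuous time. Put

$$L=2240N,\qquad M=2800L,\qquad d(s,t)=\min(|s-t|,t).$$

We define an output $\boldsymbol h(s)$ and let $\boldsymbol y(t)=-\int_0^t(t-u)\boldsymbol h(u)\,du$. There are two orthogonal groups of coordinates. *Timers* separate $t$ from distant values of $s$, and *oscillators* separate it from nearby values.

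**Timers:** Let $t_{aM+b}=2^a(M+b)$ for $a\ge0$ and $0\le b<M$, so that $t_{i+M}=2t_i$. For $i\ge1$, let $\psi_i$ be the piecewise linear hat function with support $[t_{i-1},t_{i+1}]$ and $\psi_i(t_i)=1$. Let $\ell_i=\int\psi_i$. Then $\psi_{i+M}(2u)=\psi_i(u)$ and $\ell_{i+M}=2\ell_i$. With orthonormal vectors $\boldsymbol e_i$, the timer part of $\boldsymbol h(s)$ is

$$\sum_{i\ge1}\psi_i(s)\,\boldsymbol b_i,\qquad\boldsymbol b_i=(2\boldsymbol e_i-\sqrt2\,\boldsymbol e_{i+M})/\sqrt{\ell_i}.$$

**Oscillators:** Let $\chi(t)=\min(1,\max(0,t/L-1))$. For $t=i+\zeta$ with $i\in\mathbb Z$ and $0\le\zeta<1$, put $Y(t)=(-1)^i\zeta(1-\zeta)\chi(t)$. This function is continuously differentiable. Using right derivatives at the integers,

$$H(t):=-Y''(t)=(-1)^i\eta(t),\qquad\eta(t)=2\chi(t)+(4\zeta-2)\chi'(t).$$

For each $\ell\in\{4,8,\dots,2^N\}$ and $q\in\{0,1,2,3\}$, one coordinate of $\boldsymbol h(s)$ is $\sqrt{28}\,\ell^{-1/2}H(s/\ell-q/4)$. The corresponding coordinate of $\boldsymbol y(t)$ is $\sqrt{28}\,\ell^{3/2}Y(t/\ell-q/4)$.

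In total, $J=O(N^2)$ coordinates are nonzero somewhere on $[0,T]$. We keep only those.

**Lemma 2** *For $s,t\in[4M,T]$,*

$$\langle\boldsymbol h(t),\boldsymbol y(t)\rangle\ge t/2,\qquad\langle\boldsymbol h(s)-\boldsymbol h(t),\boldsymbol y(t)\rangle\le-d(s,t)/2+43 .$$

*Proof:* Write $d=d(s,t)$, and call the second inner product the *excess*.

We start with the timers. Let $U_i$ have density $\psi_i/\ell_i$, so that $U_{i+M}$ is distributed as $2U_i$. The only nonzero inner products among the $\boldsymbol b_i$ are $\|\boldsymbol b_i\|^2=6/\ell_i$ and $\langle\boldsymbol b_i,\boldsymbol b_{i+M}\rangle=-2/\ell_i$. Hence, for $i>M$,

$$\langle\boldsymbol b_i,\boldsymbol y(t)\rangle=\mathbb E\,\Phi(U_i,t),\qquad\Phi(u,t)=2(t-u/2)_+-6(t-u)_++4(t-2u)_+ .$$

As a function of $u$, $\Phi$ equals $-3u$, $5u-4t$, $2t-u$ and $0$ on the four intervals separated by $t/2$, $t$ and $2t$. So it is $5$-Lipschitz in $u$, $\Phi(t,t)=t$, and $\Phi(s,t)\le t-d$.

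Let $\Psi(s,t)$ be the timer part of $\langle\boldsymbol h(s),\boldsymbol y(t)\rangle$. For $s\in[t_i,t_{i+1}]$, it interpolates linearly between $\mathbb E\Phi(U_i,t)$ and $\mathbb E\Phi(U_{i+1},t)$. Both variables lie in $[t_{i-1},t_{i+2}]$, whose length is at most $4(t_{i+1}-t_i)\le4s/M$. Thus $\Psi$ is $20$-Lipschitz in $s$, and $|\Psi(s,t)-\Phi(s,t)|\le20s/M$. Both functions vanish for $s\ge4t$. It follows that

$$\Psi(t,t)\ge t-20t/M,\qquad\Psi(s,t)-\Psi(t,t)\le\min\big(20|s-t|,\ -d+100t/M\big).\tag{8}$$

Next consider the unscaled oscillator. We claim that, for real $s'$ and $t'\ge0$,

$$(H(s')-H(t'))Y(t')\le5\,d(s',t')/L,\qquad H(t')Y(t')\ge-t'/L.\tag{9}$$

The first expression is $(\pm\eta(s')-\eta(t'))|Y(t')|$. We have $|\eta-2\chi|\le2/L$ and $|Y(t')|\le\min(1/4,\operatorname{dist}(t',\mathbb Z))$. If $\lfloor s'\rfloor=\lfloor t'\rfloor$, the sign is $+$ and $\eta$ has slope at most $6/L$, which gives the bound $1.5|s'-t'|/L$. Otherwise $|Y(t')|\le|s'-t'|$, and the expression is at most

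$$\frac{2|s'-t'|+4}L\,|Y(t')|\le\frac{4.5|s'-t'|}L .$$

Moreover, both expressions in (9) vanish for $t'\le L$. For $t'>L$, the first is at most $1$ and the second is at least $-1$. This proves (9).

There are at most $4N$ oscillators. After scaling, each contributes at most $140d/L=d/(16N)$ to the excess. Together they contribute at least $-t/20$ to $\langle\boldsymbol h(t),\boldsymbol y(t)\rangle$. With (8), this proves the first assertion. For the second, we distinguish three cases.

If $|s-t|<2$, the excess is at most $21d\le-d/2+43$.

If $|s-t|>t/(7L)$, then $100t/M\le d/4$. The excess is at most $-d+d/4+d/4$.

Finally, let $2\le|s-t|\le t/(7L)$, so that $d=|s-t|$. Choose $\ell$ with $\ell/2\le d<\ell$. Choose $q$ so that the fractional part $\zeta$ of $t/\ell-q/4$ lies in $[1/2,3/4)$ if $s>t$, and in $[1/4,1/2)$ if $s<t$. Then $s/\ell-q/4$ and $t/\ell-q/4$ lie in adjacent unit intervals. Both are at least $(7L-1)/2-1\ge2L$, where $\chi=1$ and $\eta=2$. This oscillator contributes $-112\,\ell\,\zeta(1-\zeta)\le-21d$. The excess is therefore at most $20d-21d+d/4$. ■

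We now pass to integer times. Put $\boldsymbol w_s=2\boldsymbol h(s+\frac12)$ for $0\le s<T$. These vectors have entries of size $O(1)$, and $\boldsymbol w_0=\boldsymbol w_1=0$.

**Lemma 3** *Let $S_{\rm sch}(s,t)=\langle\boldsymbol w_s,(\mathcal S\boldsymbol w)_t\rangle$ for $0\le s<T$ and $1\le t<T$. Then $|S_{\rm sch}(s,t)|=O(N^2t)$. For $s,t\ge4M$,*

$$S_{\rm sch}(t,t)\ge2t-O(N^2),\qquad S_{\rm sch}(t,t)-S_{\rm sch}(s,t)\ge2d(s,t)-O(N^2).$$

*Furthermore, $\{0,\dots,T-1\}$ splits into $O(N^2)$ intervals, on each of which every coordinate of $\boldsymbol w_s$ is either affine in $s$ or a function of three consecutive binary digits of $s$.*

*Proof:* Since $\boldsymbol h$ is affine on each $[s,s+1)$, direct integration gives

$$(\mathcal S\boldsymbol w)_t=2\boldsymbol y(t)+3\boldsymbol y'(t)-\tfrac16\sum_{s<t}\boldsymbol h'(s+\tfrac12).$$

Each coordinate has a scale $\ell\ge1$ for which

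$$|h|=O(\ell^{-1/2}),\qquad|y'|=O(\ell^{1/2}),\qquad\sum_s|h'(s+\tfrac12)|=O(\ell^{-1/2}).$$

For an oscillator, the scale is its parameter $\ell$, and the last bound holds because $\eta'=6\chi'$ inside each unit interval. Timer coordinate $i$ equals $2(\psi_i-\psi_{i-M})/\sqrt{\ell_i}$, with $\psi_j=0$ for $j\le0$, and its scale is $\ell_i$.

So each coordinate of $(\mathcal S\boldsymbol w)_t$ equals $2y(t+\frac12)+O(\ell^{1/2})$ and has size $O(t\ell^{1/2})$. This gives $|S_{\rm sch}|=O(Jt)$ and

$$S_{\rm sch}(s,t)=4\langle\boldsymbol h(s+\tfrac12),\boldsymbol y(t+\tfrac12)\rangle+O(J).$$

The two inequalities now follow from Lemma 2.

For the last claim, cut at the points $t_i$ and, for each oscillator, at the points $\ell(i+q/4)$ with $L\le i\le2L$. After its last cut, an oscillator is a square wave determined by $\lfloor4s/\ell\rfloor\bmod8$. ■

### 3.4 The Two Cores

Three difficulties remain. The vectors $\boldsymbol w_s$ have exponentially small entries, while outputs must be integers. Lemma 3 gives no margin when $s$ is very close to $t$. It also gives no margin when $s$ or $t$ is small. We address them with three groups of output coordinates: *gears*, a *clock* and a *starter*. Let $Q$ be the power of two in $[N^7,2N^7)$.

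**The counter:** Refine the intervals of Lemma 3 into $\mathrm{poly}(N)$ dyadic blocks, so that every $s\le Q$ forms its own block. The first core is a path $\xi_0,\dots,\xi_{N-1}$. The label $\xi_i(s)$ records the block of $s$, the residue $s\bmod Q$, and the binary digits $i,i+1,i+2$ of $s$.

We allow only labels that arise from some $s$, and adjacent nodes must agree on their common data. A block fixes leading digits and a residue fixes trailing digits. Hence valid labelings of the path correspond bijectively to $s\in\{0,\dots,T-1\}$.

Node $\xi_0$ has cost $\mathbf 1[s\ge2]$. We also attach $5N$ extra nodes to $\xi_0$. Each has two allowed labels if $s=1$ and one otherwise. Thus $s=1$ has multiplicity $T^5$.

On a dyadic block, an affine function is a constant plus one term for each free digit. By Lemma 3, coordinate $j$ of $\boldsymbol w_s$ can therefore be written as

$$\sum_{i=0}^{N-1}w_{ji}(\xi_i(s)),\qquad|w_{ji}|=O(1),\tag{10}$$

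with all terms zero for $s\le1$.

**Gears:** Let $B=1000N$. For each $j\le J$, introduce output coordinates $\boldsymbol e_j$ and $\boldsymbol e_{jip}$, where $0\le i<N$ and $1\le p\le4N$. Write $\boldsymbol e_{ji0}=\boldsymbol e_j$ and define

$$\boldsymbol a_{jip}=B\boldsymbol e_{jip}-\boldsymbol e_{ji,p-1},\qquad\boldsymbol\kappa_j=\frac1\nu\Big(\boldsymbol e_j+\sum_{i,p}B^{-p}\boldsymbol e_{jip}\Big).$$

Here $\nu\in[1,2]$ makes $\boldsymbol\kappa_j$ a unit vector. Within the gear coordinates, the $O(N^4)$ vectors $\boldsymbol a_{jip}$ form a basis of the orthogonal complement of the $\boldsymbol\kappa_j$. Their Gram matrix has diagonal $A=B^2+1$, and its off-diagonal absolute row sums are at most $2B+N\le A/400$.

The counter's outputs on $\boldsymbol e_{ji1},\dots,\boldsymbol e_{ji,4N}$ are integers $o_1,\dots,o_{4N}$ of size $O(B)$ with

$$\sum_pB^{-p}o_p=\nu\,w_{ji}(\xi_i(s))+O(B^{-4N}).$$

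They are obtained by truncating the base-$B$ expansion. Its output on $\boldsymbol e_j$ is zero. Writing $\Pi\boldsymbol z=(\langle\boldsymbol\kappa_j,\boldsymbol z\rangle)_j$, we get from (10)

$$\|\Pi\boldsymbol o_1(s)-\boldsymbol w_s\|_\infty=O(NT^{-4}).\tag{11}$$

The second core chooses arbitrary values $g_{jip}\in\{-1,0,1\}$ and outputs $\boldsymbol o_2=\Gamma\sum g_{jip}\boldsymbol a_{jip}$, where $\Gamma$ is a large absolute integer. In particular, $\Pi\boldsymbol o_2=0$.

This core is a comb. Its spine is a path through the pairs $(j,i)$ in lexicographic order. Spine node $(j,i)$ records $g_{ji1}$ and $\sum_{i'\le i}g_{ji'1}$. The $p$th node of the tooth attached to it records $(g_{jip},g_{ji,p+1})$, with $g_{ji,4N+1}=0$. Adjacent records must be consistent. Valid labelings then correspond bijectively to choices of $g$, and each output coordinate is determined by one node.

**Clock:** Let $\pi$ be the $Q$-periodic function on $\mathbb Z$ with $\pi(i)=-i(Q-i)$ for $0\le i\le Q$. Put $\boldsymbol\pi_0=\boldsymbol\pi_1=0$ and $\boldsymbol\pi_s=(\pi(s-q))_{q\in\mathbb Z_Q}$ for $s\ge2$. On $Q$ new coordinates, the counter outputs

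$$\boldsymbol o_{\rm cl}(s)=2\boldsymbol\pi_s-\boldsymbol\pi_{s-1}-\boldsymbol\pi_{s+1}\quad(s\ge1),\qquad\boldsymbol o_{\rm cl}(0)=0 .$$

**Starter:** On $Q$ further coordinates $\boldsymbol e'_1,\dots,\boldsymbol e'_Q$, the counter outputs

$$\boldsymbol o_{\rm st}(1)=2Q^4\boldsymbol e'_1-Q^2\sum_{i=2}^Q(Q+1-i)\boldsymbol e'_i,\qquad\boldsymbol o_{\rm st}(s)=Q^4\boldsymbol e'_s\quad(2\le s\le Q),$$

and zero for all other $s$.

The clock and starter outputs are determined by $\xi_0$, and the second core outputs zero on these coordinates. This completes the construction. The sizes of the cores and the numbers $I$, $K$ and $k$ are polynomial in $N$, and $\boldsymbol o_1(0)=0$.

We next show that the second core keeps the gear part of $\boldsymbol z_t$ close to the span of the $\boldsymbol\kappa_j$. This rests on a scalar stability lemma.

**Lemma 4** *Let $z=\mathcal S(g+\delta)$ for real sequences with $|g_t|\le1$ and $|\delta_t|\le1/64$. Assume $g_t=\operatorname{sign}z_t$ whenever $|z_t|\ge1$. Then $|z_t|\le120$ for all $t$.*

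*Proof:* Put $v_t=-\sum_{u<t}(g_u+\delta_u)$, $p_t=z_t-\frac54v_t$ and $W_t=|p_t|+\frac12v_t^2$. One step is

$$p'=p+v-\tfrac34(g+\delta),\qquad v'=v-(g+\delta).$$

We have $W_1=0$, and $W\le100$ implies $|z|\le120$. So it suffices to show that $W\le100$ is preserved.

First take $\delta=0$. Choose $\epsilon=\pm1$ with $|p'|=\epsilon p'$, and put $b=1-\epsilon g\in[0,2]$. Using $v=\frac45(z-p)$,

$$W'-W=\epsilon p\big(1-\tfrac45b\big)-|p|+\tfrac45b\,\epsilon z-\tfrac14-\tfrac14b+\tfrac12b^2 .$$

We have $|1-\frac45b|\le1-\frac15b$ and $\frac12b^2\le b$. Also $b\,\epsilon z\le b(2-|z|)$. This is clear for $|z|<1$, and for $|z|\ge1$ either $b=0$ or $\epsilon z=-|z|$. Hence

$$W'-W\le-\tfrac14+\tfrac b5\,(12-|p|-|z|).$$

If $|p|+|z|\ge12$, then $W'\le W-\frac14$. Otherwise $|v|<9.6$, so $W<59$ and $W'<64$. In both cases $W'\le99.75$, and therefore $|v'|\le14.2$. Restoring $\delta$ increases $W'$ by at most $(\frac34+14.2)|\delta|+\frac12\delta^2<\frac14$. ■

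**Lemma 5** *Assume (5). For all $s$ and $1\le t<T$, the gear coordinates contribute $\langle\Pi\boldsymbol o_1(s),\Pi\boldsymbol z_t\rangle+O(N^6)$ to the score of $s$.*

*Proof:* Fix $\boldsymbol a=\boldsymbol a_{jip}$ and put $z_t=\langle\boldsymbol a,\boldsymbol z_t\rangle/(\Gamma A)$. By (6), the gear variables are independent, and $g_{jip}$ has mean

$$\bar g_t=\frac{2\sinh x}{1+2\cosh x},\qquad x=\gamma\Gamma^2Az_t .$$

When $|z_t|\ge1$, this is within $3e^{-\Gamma^2}$ of $\operatorname{sign}z_t$. The counter's gear outputs are $O(B)$. By (7) and the bound on the Gram matrix,

$$\Big|\frac{\langle\boldsymbol a,\boldsymbol r_t\rangle}{\Gamma A}-\bar g_t\Big|\le\frac1{400}+O(1/\Gamma).$$

Set $g_t=\operatorname{sign}z_t$ if $|z_t|\ge1$, and $g_t=\bar g_t$ otherwise. For $\Gamma$ large enough, Lemma 4 applies and gives $|\langle\boldsymbol a,\boldsymbol z_t\rangle|\le120\Gamma A$.

There are $O(N^4)$ gear vectors, and their Gram matrix has least eigenvalue at least $A/2$. So the projection of $\boldsymbol z_t$ onto their span has norm $O(BN^2)=O(N^3)$. The gear part of $\boldsymbol o_1(s)$ also has norm $O(N^3)$. The Cauchy–Schwarz inequality completes the proof. ■

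Let $S_{\rm cl}(s,t)=\langle\boldsymbol o_{\rm cl}(s),(\mathcal S\boldsymbol o_{\rm cl})_t\rangle$, and define $S_{\rm st}$ likewise. These are the clock and starter scores when the counter has taken the values $1,\dots,t-1$ in order.

**Lemma 6** *Let $t\ge2$.*

*(a) We have $|S_{\rm cl}(s,t)|\le Q^5$ for all $s$. For $s,t\ge3$, we have $S_{\rm cl}(t,t)\ge0$, and $S_{\rm cl}(t,t)-S_{\rm cl}(s,t)$ is zero if $s\equiv t\pmod Q$ and at least $2Q^2$ otherwise.*

*(b) If $s\ne t$, and either $t\le Q$ or $1\le s\le Q$, then $S_{\rm st}(t,t)-S_{\rm st}(s,t)\ge Q^6t$.*

*Proof:* (a) Telescoping gives $(\mathcal S\boldsymbol o_{\rm cl})_t=2\boldsymbol\pi_t-\boldsymbol\pi_{t-1}$. The first bound follows from $|\pi|\le Q^2/4$. For $s\ge3$, coordinate $q$ of $\boldsymbol o_{\rm cl}(s)$ is $2Q\,\mathbf 1[q\equiv s]-2$. Hence, for $s,t\ge3$,

$$S_{\rm cl}(s,t)=2Q\,X(t-s)-2\sum_{q\in\mathbb Z_Q}\pi(q),\qquad X(i)=2\pi(i)-\pi(i-1).$$

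Here $\pi\le0$ and $X(0)=Q-1$. For $i\not\equiv0$, we have $X(i)=\pi(i+1)-2\le-2$.

(b) For $2\le s\le Q$,

$$S_{\rm st}(s,t)=Q^6t\,(Q+1-s)-Q^8(t-s+1)\,\mathbf 1[s<t].$$

If $s<t$, then $t-s+1\ge t/s\ge t/Q$, so this is at most $-Q^6t$. Also $S_{\rm st}(1,t)\le-4Q^8t+Q^8t$. For $t\le s\le Q$, the score decreases by $Q^6t$ with each increment of $s$, ending at $Q^6t$. It is zero for $s=0$ and for $s>Q$. These facts cover all cases. ■

### 3.5 The Lower Bound

**Theorem 2** *There are absolute constants $C$ and $N_0$ with the following property. For all integers $N\ge N_0$ and $R\ge1$, there is a pairwise MRF with at most $RN^C$ nodes and $N^C$ labels, covered by two edge-disjoint trees, such that:*

1. *All costs lie in $\{0,1,\Theta\}$, where $\Theta\le R^22^{CN}$. The LP has value $F^*=0$, attained by a labeling. There are a node $\xi_0$ and a label $x^*$ with $\mu^*_{\xi_0}(x^*)=1$ in every LP optimum.*
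2. *For all $1/R\le\beta\le2^N$ and $0<\alpha\le R\beta$, Bethe-ADMM from the uniform initialization satisfies*

$$\mu^t_{\xi_0}(x^*)\le2^{-N}\quad(1\le t<2^N),\qquad F(\boldsymbol m^t)\ge1-2^{-N}\quad(2\le t<2^N).$$

*Proof:* Join the cores of Section 3.4 by ports as in Section 3.2. The size bounds follow from the construction.

All costs are nonnegative. Taking $s=0$, $g=0$ and equal shifts at the two hubs of each port gives a labeling of cost zero. An LP optimum therefore induces, on each tree, a distribution over valid labelings, with $s\in\{0,1\}$ on the first tree. Agreement on the leaves gives $\mathbb E\boldsymbol o_1+\mathbb E\boldsymbol o_2=0$. Coordinate $\boldsymbol e_1'$ of this equation excludes $s=1$. This proves part 1 with $x^*=\xi_0(0)$.

Let $p^t$ be the law of $s$ under (6). We show by induction that

$$p^t(t)\ge1-T^{-4}\qquad(1\le t<T).\tag{12}$$

For $t=1$ we have $\boldsymbol z_1=0$. The value $s=1$ has weight $T^5$, and every other value has weight at most $1$. So (12) holds.

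Let $t\ge2$ and assume (12) for all $u<t$. By (7), (11) and $\Pi\boldsymbol o_2=0$, the vector $\Pi\boldsymbol r_u$ is within $\mathrm{poly}(N)\,T^{-4}$ of $\boldsymbol w_u$. The clock and starter parts of $\boldsymbol r_u$ are equally close to $\boldsymbol o_{\rm cl}(u)$ and $\boldsymbol o_{\rm st}(u)$. The operator $\mathcal S$ amplifies errors by at most $T^2$, so these errors change any score by at most $\mathrm{poly}(N)\,T^{-2}\le1$. With Lemma 5, for every $s$,

$$\langle\boldsymbol o_1(s),\boldsymbol z_t\rangle=S_{\rm sch}(s,t)+S_{\rm cl}(s,t)+S_{\rm st}(s,t)+O(N^6).$$

Fix $s\ne t$. By (5) and (6), $\log(p^t(t)/p^t(s))\ge\gamma\Delta$, where

$$\Delta=\langle\boldsymbol o_1(t)-\boldsymbol o_1(s),\boldsymbol z_t\rangle-t\,\mathbf 1[s\le1]-5N\,\mathbf 1[s=1].$$

Since $Q\ge4M$, Lemmas 3 and 6 give the following bounds.

- If $t\le Q$ or $1\le s\le Q$, then $\Delta\ge Q^6t-2Q^5-O(N^6t)$.
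- If $t>Q$ and $s=0$, then $\Delta\ge2t-t-O(N^6)$.
- If $s,t>Q$ and $s\not\equiv t\pmod Q$, then $\Delta\ge2Q^2-O(N^6)$.
- If $s,t>Q$ and $s\equiv t\pmod Q$, then $d(s,t)\ge Q$ and $\Delta\ge2Q-O(N^6)$.

As $Q\ge N^7$, we have $\Delta\ge5N$ in every case. Therefore $\sum_{s\ne t}p^t(s)\le Te^{-5N}\le T^{-4}$, which completes the induction.

By Lemma 1, at iteration $t$ the labeling of the first tree is valid and encodes $t$ with probability at least $1-2T^{-4}$. The node $\xi_0$ belongs only to this tree, and it pays the unit cost when $t\ge2$. Part 2 follows. ■

Every nonzero cost belongs to one tree, so the consensus iterate $\boldsymbol\mu^t$ has the same objective value as $\boldsymbol m^t$. Also, any convex combination of $\boldsymbol\mu^1,\dots,\boldsymbol\mu^{T-1}$ gives $x^*$ mass less than $1/k$. Node-based rounding of such a combination never returns a MAP assignment.

## 4 Consequences

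We now compare Theorem 2 with Theorem 1.

### 4.1 Tightness of the Upper Bound

**Corollary 1** *Let $N\ge N_0$, $n\ge N^C$, $\beta>0$ and $0<\alpha\le\beta\lfloor n/N^C\rfloor$. There is an MRF with at most $n$ nodes and $N^C$ labels, covered by two trees, on which*

$$F(\bar{\boldsymbol m}^t)-F^*\ge\frac\beta3\Big\lfloor\frac n{N^C}\Big\rfloor\qquad(2\le t<2^N).$$

*Proof:* Apply Theorem 2 with $R=\lfloor n/N^C\rfloor$, penalty $1/R$ and proximal weight $\alpha/(R\beta)$. The gap of the average is at least $(1-1/t)(1-2^{-N})\ge1/3$. Multiplying the costs and both parameters by $R\beta$ leaves every $\boldsymbol m^t$ unchanged. ■

Here $N=\log_2T$. Thus both the size of the last term in (4) and the ratio $\alpha/\beta$ at which it disappears are optimal in the worst case, up to a power of $\log T$.

Taking $N=\lceil\log^2n\rceil$ makes $T$ superpolynomial in $n$. So there is a constant $C'$ such that no choice of parameters with $\alpha/\beta\le n/\log^{C'}n$ guarantees a gap of $\beta\,\mathrm{poly}(n,k)/t^{\delta}$ on all models, for any fixed $\delta>0$. By Theorem 1, $\alpha/\beta=n$ guarantees such a gap with $\delta=1$, for any decomposition into polynomially many trees.

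### 4.2 Edge Decomposition versus Tree Decomposition

**Corollary 2** *Let $\alpha=\beta\in[0.05,1]$. There are arbitrarily large MRFs with $n$ nodes, $k\le n$ labels and potentials of polynomial bit length, for which:*

1. *with a decomposition into two trees, $F(\bar{\boldsymbol m}^t)-F^*\ge1/3$ for all $2\le t<2^{n^{\Omega(1)}}$;*
2. *with edge decomposition, for all $t\ge1$,*

$$0\le F(\bar{\boldsymbol m}^t)-F^*\le\frac{2|E|\log k}t,\qquad\sum_\tau\|\bar{\boldsymbol m}^t_\tau-\bar{\boldsymbol\mu}^t_\tau\|_2^2\le\frac{4|E|\log k}{t^2}.$$

*Proof:* Take $R=20$ in Theorem 2. There are at least $k$ ports, so $k\le n$, and part 1 follows. For edge decomposition, $n_\tau=2$ and $\sigma_\tau\le2$, so the last term of (4) vanishes. The split costs are nonnegative, so $F(\bar{\boldsymbol m}^t)\ge0=F^*$. Both terms on the left of (4) are then nonnegative, and each is at most $2\beta|E|\log k/t$. ■

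This range contains the settings $\alpha=\beta=0.05$ and $\alpha=\beta=0.1$ reported in [6]. Theorem 1 justifies them for the edge-based experiments there. For large trees, a comparable guarantee needs further assumptions on the model or the decomposition.

## 5 Conclusions

We determined, up to polylogarithmic factors, how far the condition on the proximal weight in Bethe-ADMM can be relaxed while keeping a polynomial guarantee that is independent of the potentials. The quadratic dependence on tree size can be made linear. When $\alpha/\beta$ is smaller than the tree size by a polylogarithmic factor, the averaged iterates can stall for superpolynomially many iterations. When $\alpha=\beta$, they can stall for $2^{n^{\Omega(1)}}$ iterations.

The lower bound concerns a finite horizon and does not assert that the averages diverge. Its proof uses exact symmetry of the iterates, a growing label set, and exponentially large penalties for the hard constraints. We do not know whether the same behavior occurs with a constant number of labels, or with potentials of polynomial magnitude.
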